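\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\e}{\varepsilon}
\newcommand{\ba}{{\bm\alpha}}
\newcommand{\bb}{{\bm\beta}}
\newcommand{\bX}{{\bm X}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bW}{{\bm W}}
\newcommand{\bZ}{{\bm Z}}
\newcommand{\bA}{{\bm A}}
\newcommand{\bmm}{{\bm m}}
\newcommand{\cS}{\mathcal S_{d-1}}
\newcommand{\X}{\mathcal X}

\title{A short proof of the asymptotic normality of the simple score
estimator in the monotone single index model}
\author{Claude}
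\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the model $\E(Y|\bX)=\psi_0(\ba_0^T\bX)$, with $\psi_0$ nondecreasing, the
simple score estimator of $\ba_0$ minimizes the norm of a score built from
isotonic residuals. A theorem of Balabdaoui and Groeneboom says that it is
$\sqrt n$-convergent and asymptotically normal. We give a short, self-contained
proof, based on two elementary inequalities for isotonic regression and one
maximal inequality for a finite-dimensional class. It needs no cube root rate
for the estimate of the link, no entropy bound for monotone functions and no
population profile function. The minimization is over the whole sphere, and
$\psi_0'$ may have zeros. One of the original conditions can be read in two
ways. We prove the theorem under one reading and show that it is false under
the other.
\end{abstract}

\section{Introduction}
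\label{sec:intro}

Let $(\bX_1,Y_1),\dots,(\bX_n,Y_n)$ be independent copies of a pair
$(\bX,Y)\in\R^d\times\R$, $d\ge2$, which follows the monotone single index model
\[
Y=\psi_0(\ba_0^T\bX)+\e,\qquad \E(\e|\bX)=0 .
\]
The unknowns are the nondecreasing link function $\psi_0$ and the vector $\ba_0$
in the unit sphere $\cS$. For $\ba\in\cS$, let $\hat\psi_{n,\ba}$ minimize
$\sum_i\{Y_i-\psi(\ba^T\bX_i)\}^2$ over nondecreasing $\psi$, and put
\begin{equation}
\label{eq:score}
\phi_n(\ba)=n^{-1}\sum_{i=1}^n\bigl\{Y_i-\hat\psi_{n,\ba}(\ba^T\bX_i)\bigr\}\bX_i .
\end{equation}
The \emph{simple score estimator} (SSE) $\hat\ba_n$ is any minimizer of the
Euclidean norm $\|\phi_n(\ba)\|$ over $\cS$. Minimizers exist, because
$\phi_n(\ba)$ depends on $\ba$ only through the ordering of the $\ba^T\bX_i$.
The main theorem of Balabdaoui and Groeneboom \cite{BG} (Theorem 2; Theorem 3.2
in the arXiv version that contains the proofs) states that
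$\sqrt n(\hat\ba_n-\ba_0)$ is asymptotically normal.

The proof in \cite{BG} builds on \cite{BGH}, where the estimator was defined as
a zero crossing; see also \cite{G}, and \cite{XO} for an extension to partially
linear models. It introduces the profile function
$\psi_\ba(v)=\E(Y|\ba^T\bX=v)$ and takes from \cite{BGH} the rate
$n^{-1/3}\log n$ for $\hat\psi_{n,\ba}-\psi_\ba$, uniformly in $\ba$, which
rests on entropy calculations for monotone functions of an index. It then
approximates $\bmm_\ba(v)=\E(\bX|\ba^T\bX=v)$ by a random step function, bounds
the error by a multiple of $|\hat\psi_{n,\ba}-\psi_\ba|$, and differentiates the
population score with respect to $\ba$. The error bound is natural if $\bmm_\ba$
is Lipschitz and $\psi_\ba'$ stays away from zero, but the conditions of the
theorem imply neither property.

None of these steps is needed below. The central point is that the isotonic
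residuals have a \emph{nonpositive} inner product with every nondecreasing
function of the index. Chebyshev's sum inequality, applied within the level sets
of $\hat\psi_{n,\ba}$, bounds this inner product from the other side
(Lemma~\ref{lem:block}). Mere consistency of $\hat\psi_{n,\ba}$ then makes the
inner product negligible, and this applies to $\bmm_\ba$, whose coordinates are
differences of nondecreasing functions. A second inequality
(Lemma~\ref{lem:isotron}) gives the consistency of both $\hat\psi_{n,\ba}$ and
$\hat\ba_n$. It holds on the whole sphere, so we need not confine $\hat\ba_n$ to
a neighborhood of $\ba_0$, as the proof in \cite{BG} does.

Several ideas are borrowed. Lemma~\ref{lem:isotron} is a version of the
inequality behind the Isotron algorithm of Kalai and Sastry \cite{KS}; see also
the proof of Lemma 3 in \cite{KKKS}. Centering $\bX$ at $\bmm_\ba$ and using
that residuals sum to zero on level sets follows \cite{BG,BGH} and
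\cite[Chapter 10]{GJ}. Lemma~\ref{lem:block} is close in spirit to Marshall's
lemma \cite{M}. For functionals of the Grenander estimator it is known that
strict monotonicity gives normal limits and that flat parts behave differently,
see \cite{J,MS}. The peeling argument in Lemma~\ref{lem:emp} is standard, see
\cite[Chapter 5]{vdG}, and the last step of the proof of Theorem~\ref{th:normal}
follows Pakes and Pollard \cite{PP}.

Condition (A7) of \cite{BG} asks that a certain random variable ``is not equal
to $0$ almost surely''. We read this as: with probability one, it is nonzero.
The theorem is proved under this reading in Sections~\ref{sec:conditions} and
\ref{sec:limit}. The weaker reading, nonzero with positive probability,
corresponds to the condition used in \cite{G}. Section~\ref{sec:flat}, which is
not needed for the proof, shows that the theorem of \cite{BG} is false under the
weaker reading.

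\section{General conditions and the function $\bmm_\ba$}
\label{sec:conditions}

We write $U=\ba_0^T\bX$, and $V=\ba^T\bX$ for the direction $\ba$ under
consideration. The support of $\bX$ is $\X$, and $[a_\ba,b_\ba]$ is the range of
$\ba^T\bx$ on $\X$. The following conditions are in force throughout.
\begin{enumerate}
\item[(C1)] $\X$ is convex, has nonempty interior $\X^\circ$ and lies in
$\{\|\bx\|\le R\}$. The vector $\bX$ has a density $g$, which is Lipschitz and
bounded away from zero on $\X^\circ$.
\item[(C2)] $\psi_0$ is nondecreasing and continuously differentiable on
$[a_{\ba_0},b_{\ba_0}]$.
\item[(C3)] $\E(Y^2|\bX)$ is bounded and $\E Y^{24}<\infty$.
\end{enumerate}
They follow from the general conditions of \cite{BG}, which ask for: (A1) a
density with a bounded convex support with nonempty interior; (A2) a bounded
link; (A3) monotonicity of $v\mapsto\E\{\psi_0(U)|V=v\}$ for $\ba$ near $\ba_0$;
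(A4) continuous differentiability of $\psi_0$ around the range of $U$; (A5)
positive upper and lower bounds on $g$ and its partial derivatives; and (A6)
Bernstein-type bounds on all conditional moments of $Y$. Here we take (A3) and
(A4) in the form they have in \cite{BGH}, their source.

The values of $\psi_0$ outside $[a_{\ba_0},b_{\ba_0}]$ do not affect the model.
We redefine them so that $\psi_0'$ is continuous on $\R$, positive outside this
interval, and equal to $1$ outside a compact set. Then $\psi_0'$ is uniformly
continuous and has a finite supremum $L$.

As usual, $Pf$ and $\Pn f$ denote the expectation and the sample mean of
$f(\bX,Y)$, and $\|f\|_P=(Pf^2)^{1/2}$. Constants $C$ depend only on the model
and may change from line to line. Outer probabilities and expectations are
understood where measurability is in doubt.

\begin{definition}
For $\ba\in\cS$ and $a_\ba<v<b_\ba$, let $\bmm_\ba(v)=\E(\bX|\ba^T\bX=v)$ be the
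center of mass, for the weight $g$, of the section
$\{\bz\in\X^\circ:\ba^T\bz=v\}$. Put
\[
\bW_\ba=\bX-\bmm_\ba(\ba^T\bX),\qquad h_\ba(v)=\log\frac{v-a_\ba}{b_\ba-v}.
\]
\end{definition}

\begin{example}
If $\bX$ is uniform on the upper half of the unit disc and $\ba=(1,0)^T$, the
second coordinate of $\bmm_\ba(v)$ is $\frac12\sqrt{1-v^2}$. So $\bmm_\ba$ need
not be Lipschitz.
\end{example}

Convexity of $\X$ does imply that $\bmm_\ba$ varies no faster than $h_\ba$. Let
$\rho(\bx)$ be the distance from $\bx\in\X$ to the boundary of $\X$. This is a
concave function on $\X$.

\begin{lemma}
\label{lem:geometry}
Let (C1) hold. Then, with a constant $C$ not depending on $\ba,\ba'\in\cS$:
\begin{enumerate}
\item[(i)] $\E\rho(\bX)^{-1/2}<\infty$ and $\sup_\ba\Pn h_\ba(V)^{24}=O_p(1)$;
\item[(ii)] $\|\bW_\ba-\bW_{\ba'}\|\le C\{\|\ba-\ba'\|/\rho(\bX)\}^{1/4}$;
\item[(iii)] for each coordinate $m_{\ba,j}$ of $\bmm_\ba$, the two functions
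$Ch_\ba\pm m_{\ba,j}$ are nondecreasing.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\bx_0\in\X^\circ$ and let $\rho_0=\rho(\bx_0)$. For $0<\lambda<1$ we have
$\rho\ge\lambda\rho_0$ on $\lambda\bx_0+(1-\lambda)\X$, so
$P(\rho<\lambda\rho_0)\le C\{1-(1-\lambda)^d\}\le C\lambda$. Since
$|h_\ba(\ba^T\bx)|\le\log\{2R/\rho(\bx)\}$, this proves (i).

Next we show that, for $\bx,\bx'\in\X^\circ$,
\begin{equation}
\label{eq:sections}
\|\bmm_\ba(\ba^T\bx)-\bmm_{\ba'}(\ba'^T\bx')\|\le C\lambda,\qquad
\lambda=\frac{\|\bx-\bx'\|+2R\|\ba-\ba'\|}{\min\{\rho(\bx),\rho(\bx')\}} .
\end{equation}
The left side is at most $2R$, so we may assume $\lambda\le1/2$. Take a rotation
$Q$ with $Q\ba=\ba'$ and operator norm $\|Q-I\|=\|\ba-\ba'\|$, and let
$J(\bz)=\bx'+(1-\lambda)Q(\bz-\bx)$. For $\bz\in\X^\circ$, the point $J(\bz)$ is
within $\lambda\rho(\bx)$ of $\lambda\bx+(1-\lambda)\bz$, and at the latter point
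$\rho>\lambda\rho(\bx)$. Hence $J(\bz)\in\X^\circ$ and
$\|J(\bz)-\bz\|\le3R\lambda$. So $J$ maps the section through $\bx$ with normal
$\ba$ into the section through $\bx'$ with normal $\ba'$, and it multiplies
$(d-1)$-dimensional volume by $(1-\lambda)^{d-1}$.

Let $I_q$ and $I_q'$ be the integrals over these two sections of $q(\bz)=g(\bz)$
or $q(\bz)=(z_j+2R)g(\bz)$. In both cases $\log q$ is Lipschitz on $\X^\circ$,
so the substitution $J$ gives $I_q'\ge e^{-C\lambda}I_q$. By symmetry,
$|\log I_q-\log I_q'|\le C\lambda$. The ratio of the integrals for the two
choices of $q$ is $m_{\ba,j}(\ba^T\bx)+2R\in[R,3R]$, and \eqref{eq:sections}
follows.

Taking $\bx'=\bx$ and using $\min(1,\lambda)\le\lambda^{1/4}$ gives (ii). For
(iii), join $\bx_0$ by segments to a minimizer and to a maximizer of $\ba^T\bx$
on $\X$, and parametrize this broken line as $\bx(v)$, with $\ba^T\bx(v)=v$. Its
speed is at most $2R/\rho_0$, and by concavity
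$\rho(\bx(v))\ge\rho_0\min(v-a_\ba,b_\ba-v)/(2R)$. By \eqref{eq:sections} with
$\ba'=\ba$, the function $\bmm_\ba$ is locally Lipschitz, and almost everywhere
$\|\bmm_\ba'(v)\|\le C/\min(v-a_\ba,b_\ba-v)\le Ch_\ba'(v)$.
\end{proof}

We use one result from empirical process theory, the bracketing maximal
inequality \cite[Lemma 19.34]{vdV}. Let $\mathcal G$ be a class of measurable
functions with envelope $F$, such that $\|f\|_P<\delta$ for all
$f\in\mathcal G$, and let
$\ell(u)=\max\{1,\log N_{[\,]}(u,\mathcal G,L_2(P))\}^{1/2}$. Then, for a
universal constant $C$,
\begin{equation}
\label{eq:maximal}
\E\sup_{f\in\mathcal G}\sqrt n\,|(\Pn-P)f|
\le C\int_0^\delta\ell(u)\,du+C\sqrt n\,P\bigl[F1\{F>\sqrt n\,\delta/\ell(\delta)\}\bigr].
\end{equation}
A \emph{slab} with normal $\ba$ is a set $H=\{\bx\in\X:s\le\ba^T\bx\le t\}$,
possibly empty. Let $\mathcal F$ be the class of functions $\xi1_H$, where
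$\ba\in\cS$, $H$ is a slab with normal $\ba$, and $\xi$ is one of $1$, $\e$,
$W_{\ba,j}$, $\e W_{\ba,j}$, $1\le j\le d$. Monotone functions will be handled
as superpositions of slabs.

\begin{definition}
Let $\ba_n\in\cS$ be random. A sequence of random functions $f_n$, defined at
least at the observations, is \emph{admissible} if $f_n(\bX_i)$ is a
nondecreasing function of $\ba_n^T\bX_i$ and $\Pn f_n^{24}=O_p(1)$.
\end{definition}

\begin{lemma}
\label{lem:emp}
Let (C1) to (C3) hold.
\begin{enumerate}
\item[(i)] Uniformly over all differences $f$ of two members of $\mathcal F$,
\[
\sqrt n\,|(\Pn-P)f|\le O_p(1)\bigl(\|f\|_P+n^{-1/4}\bigr)^{1/3}.
\]
\item[(ii)] Let $f_n$ and $\tilde f_n$ be admissible for $\ba_n$, and let $\xi$
be $\e$ or $W_{\ba_n,j}$. Then $\Pn[\xi(f_n-\tilde f_n)]=O_p(n^{-1/2})$. It is
$o_p(n^{-1/2})$ if $\Pn|f_n-\tilde f_n|=o_p(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
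(i) If the parameter $(\ba,s,t)\in\cS\times[-R,R]^2$ moves by at most
$\eta\le1$, then by Lemma~\ref{lem:geometry}(ii) the function $\xi1_H$ changes
by at most
\[
C(1+|\e|)\bigl[\{\eta/\rho(\bX)\}^{1/4}+1\{|V-s|\le C\eta\}+1\{|V-t|\le C\eta\}\bigr].
\]
This has $L_2(P)$-norm at most $C\eta^{1/4}$, by Lemma~\ref{lem:geometry}(i) and
because $\E(\e^2|\bX)$ and the density of $V$ are uniformly bounded. So the
bracketing numbers of $\mathcal F$, and those of its differences, are polynomial
in $1/u$. In particular $\ell(u)\le Cu^{-1/6}$ for bounded $u$.

Apply \eqref{eq:maximal} to the differences with $\|f\|_P<\delta$, where
$n^{-1/4}\le\delta\le C$ and $F=C(1+|\e|)$. The right side is at most
$C\delta^{5/6}+C\ell(\delta)^3PF^4/(n\delta^3)\le C\delta^{1/2}$. Each difference
$f$ satisfies $\|f\|_P<\delta\le2(\|f\|_P+n^{-1/4})$ for one of the values
$\delta=2^kn^{-1/4}\le C$, $k\ge0$. The sum of $\delta^{1/2}/\delta^{1/3}$ over
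these values is bounded in $n$, which proves (i).

(ii) If a slab $H$ contains an observation, then $n^{-1}\le\Pn H$, and (i) gives
$PH\le\Pn H+O_p(n^{-1/2})\le O_p(1)(\Pn H)^{1/2}$. If $H$ has normal $\ba$ and
$\xi$ is $\e$ or $W_{\ba,j}$, then $P[\xi1_H]=0$ and
$\|\xi1_H\|_P\le C(PH)^{1/2}$. So, again by (i),
\begin{equation}
\label{eq:slab}
\sqrt n\,|\Pn[\xi1_H]|\le M_n(\Pn H)^{1/12},
\end{equation}
where $M_n=O_p(1)$ does not depend on $\ba$ or $H$. This is trivially true as
well if $H$ contains no observation.

Now write $f_n-\tilde f_n=\int(1\{f_n>y\}-1\{\tilde f_n>y\})\,dy$. At the
observations the integrand equals $1_{H_y}$ or $-1_{H_y}$, for a slab $H_y$ with
normal $\ba_n$. We have $\int\Pn H_y\,dy=\Pn|f_n-\tilde f_n|$ and
$\Pn H_y\le y^{-24}\Pn(f_n^{24}+\tilde f_n^{24})$. Integrate \eqref{eq:slab},
using H\"older's inequality for $|y|\le K$ and the last bound for $|y|>K$:
\[
\sqrt n\,|\Pn[\xi(f_n-\tilde f_n)]|\le M_n\Bigl[(2K)^{11/12}(\Pn|f_n-\tilde f_n|)^{1/12}
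+\frac2K\bigl\{\Pn(f_n^{24}+\tilde f_n^{24})\bigr\}^{1/12}\Bigr].
\]
Take $K=1$ for the first claim. For the second, let $n\to\infty$ and then
$K\to\infty$.
\end{proof}

\section{The limit theory for the SSE}
\label{sec:limit}

Define
\[
\bA=\E\bigl[\psi_0'(U)\,\mathrm{Cov}(\bX|U)\bigr],\qquad
\bm\Sigma=\E\bigl[\e^2\bW_{\ba_0}\bW_{\ba_0}^T\bigr],\qquad
\bZ_n=\Pn[\e\bW_{\ba_0}].
\]
Two more conditions appear in \cite{BG}. Condition (A7), read as in
Section~\ref{sec:intro}, says that for all $\ba\ne\ba_0$ near $\ba_0$ the
variable $\mathrm{cov}\{(\ba_0-\ba)^T\bX,\psi_0(U)\,|\,V\}$ is nonzero with
probability one. Condition (A8) says that $\bA$ has rank $d-1$. We replace both
by:
\begin{enumerate}
\item[(C4)] $\psi_0$ is strictly increasing on $[a_{\ba_0},b_{\ba_0}]$.
\end{enumerate}
This follows from (A7). Indeed, suppose that $\psi_0$ is constant on a
subinterval and that $\ba$ is close to $\ba_0$. Since
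$|U-V|\le R\|\ba-\ba_0\|$, the event that $V$ lies in the middle third of the
subinterval has positive probability, and $\psi_0(U)$ is constant on it. So the
conditional covariance vanishes there.

In turn, (C4) implies (A8). We have $\bA\ba_0=\bm0$, and $\psi_0'(U)>0$ with
positive probability, while $\mathrm{var}(\bm w^T\bX|U)>0$ almost surely for
$\bm0\ne\bm w\perp\ba_0$. Hence the Moore--Penrose inverse $\bA^-$ satisfies
\begin{equation}
\label{eq:MP}
\bA\bA^-=\bA^-\bA=I-\ba_0\ba_0^T .
\end{equation}

In what follows $\ba_n\in\cS$ is an arbitrary random sequence, and
\[
V=\ba_n^T\bX,\qquad\hat\psi=\hat\psi_{n,\ba_n}(V),\qquad r=Y-\hat\psi,\qquad
\Delta_n=n^{-1/2}+\|\ba_n-\ba_0\| .
\]
Thus $\phi_n(\ba_n)=\Pn[\bX r]$. A \emph{block} is the set of all observations
with a given fitted value. Let $\Pi$ be the operator that replaces a function by
its averages over the blocks. It is an orthogonal projection in $L_2(\Pn)$ and,
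by Jensen's inequality, a contraction in every $L_p(\Pn)$, $p\ge1$. Blocks
consist of consecutive values of $V$, so $\Pi$ preserves admissibility.

The fit remains nondecreasing if we add a small constant of either sign on one
block, or if we add a positive multiple of a nondecreasing function of $V$.
Neither change can lower the sum of squares. Therefore
\begin{equation}
\label{eq:iso}
\hat\psi=\Pi Y,\qquad\text{and}\qquad\Pn[fr]\le0\quad\text{if $f$ is a nondecreasing function of $V$.}
\end{equation}
In particular $\hat\psi$ is admissible, and $\|\phi_n(\ba_n)\|\le2R\,\Pn|Y|=O_p(1)$.
We also put
\[
T=\min\{u:\psi_0(u)\ge\hat\psi\}.
\]
Then $\psi_0(T)=\hat\psi$ and $|T|\le C+|\hat\psi|$. So $T$ is admissible, and it
is constant on blocks.

\begin{lemma}
\label{lem:isotron}
Under (C1) to (C3),
\[
\Pn\{\psi_0(U)-\hat\psi\}^2\le L(\ba_0-\ba_n)^T\phi_n(\ba_n)+O_p(n^{-1/2}).
\]
Hence the left side is $o_p(1)$ if either $\ba_n\to_p\ba_0$ or
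$\phi_n(\ba_n)\to_p\bm0$.
\end{lemma}

\begin{proof}
Since $\psi_0$ is nondecreasing with Lipschitz constant $L$,
\[
\{\psi_0(U)-\hat\psi\}^2\le L(U-T)\{\psi_0(U)-\hat\psi\}=L(U-T)(r-\e).
\]
By \eqref{eq:iso}, $\Pn[Tr]=0\ge\Pn[Vr]$, so that
$\Pn[(U-T)r]\le\Pn[(U-V)r]=(\ba_0-\ba_n)^T\phi_n(\ba_n)$. Finally, $\Pn[\e U]$
and $\Pn[\e T]$ are $O_p(n^{-1/2})$, the latter by Lemma~\ref{lem:emp}(ii).
\end{proof}

\begin{theorem}[Consistency of the SSE]
\label{th:consistency}
Under (C1) to (C4), $\hat\ba_n\to_p\ba_0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:isotron} with $\ba_n=\ba_0$ gives
$\phi_n(\ba_0)=\Pn[\e\bX]+o_p(1)=o_p(1)$. So $\phi_n(\hat\ba_n)=o_p(1)$ as well,
and the same lemma with $\ba_n=\hat\ba_n$ gives
$\Pn\{\psi_0(U)-\hat\psi\}^2=o_p(1)$.

Let $\bb\in\cS$, $\bb\ne\ba_0$. Since
$\bb^T(\ba_0-\bb)<0<\ba_0^T(\ba_0-\bb)$, a small step from an interior point of
$\X$ in the direction $\ba_0-\bb$ lowers $\bb^T\bx$ and raises
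$\psi_0(\ba_0^T\bx)$. So there are balls $B,B'\subset\X$, a neighborhood $O$ of
$\bb$ and an $\eta>0$ such that
\[
\ba^T\bx<\ba^T\bx',\qquad\psi_0(\ba_0^T\bx)\ge\psi_0(\ba_0^T\bx')+2\eta
\qquad(\ba\in O,\ \bx\in B,\ \bx'\in B').
\]
If $\hat\ba_n\in O$, monotonicity of the fit forces
$|\psi_0(U)-\hat\psi|\ge\eta$ at all observations in $B$ or at all observations
in $B'$. Then $\Pn\{\psi_0(U)-\hat\psi\}^2\ge\eta^2\min(\Pn B,\Pn B')$, and this
bound has a positive limit. So the probability that $\hat\ba_n\in O$ tends to
zero. For each $\delta>0$, finitely many such $O$ cover
$\{\bb\in\cS:\|\bb-\ba_0\|\ge\delta\}$.
\end{proof}

The next lemma takes the place of the cube root rate.

\begin{lemma}
\label{lem:block}
Let (C1) to (C3) hold. If $f_n$ is admissible and $\Pn|f_n-\Pi f_n|=o_p(1)$,
then $\Pn[f_nr]=o_p(\Delta_n)$.
\end{lemma}

\begin{proof}
Both $f_n$ and $\psi_0(V)$ are nondecreasing in $V$. By Chebyshev's sum
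inequality their covariance within each block is nonnegative, so
$\Pn[(f_n-\Pi f_n)\psi_0(V)]\ge0$. Together with \eqref{eq:iso} this gives
\begin{align*}
0\ge\Pn[f_nr]=\Pn[(f_n-\Pi f_n)Y]&\ge\Pn\bigl[(f_n-\Pi f_n)\{Y-\psi_0(V)\}\bigr]\\
&\ge\Pn[(f_n-\Pi f_n)\e]-LR\|\ba_n-\ba_0\|\,\Pn|f_n-\Pi f_n| .
\end{align*}
The last line is $o_p(\Delta_n)$ by Lemma~\ref{lem:emp}(ii).
\end{proof}

\begin{lemma}
\label{lem:linear}
Let (C1) to (C3) hold and let $\ba_n\to_p\ba_0$. Then
\begin{equation}
\label{eq:linear}
\phi_n(\ba_n)=\bZ_n-\bA(\ba_n-\ba_0)+\Pn[\bmm_{\ba_n}(V)r]+o_p(\Delta_n).
\end{equation}
If (C4) holds too, then $\Pn[\bmm_{\ba_n}(V)r]=o_p(\Delta_n)$.
\end{lemma}

\begin{proof}
The difference $\phi_n(\ba_n)-\Pn[\bmm_{\ba_n}(V)r]$ equals
\[
\Pn[\bW_{\ba_n}\e]+\Pn\bigl[\bW_{\ba_n}\{\psi_0(U)-\psi_0(V)\}\bigr]
+\Pn\bigl[\bW_{\ba_n}\{\psi_0(V)-\hat\psi\}\bigr].
\]
The coordinates of $\e(\bW_\ba-\bW_{\ba_0})$ have mean zero and, by
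Lemma~\ref{lem:geometry}, $L_2(P)$-norm at most $C\|\ba-\ba_0\|^{1/4}$. So the
first term is $\bZ_n+o_p(n^{-1/2})$ by Lemma~\ref{lem:emp}(i). By uniform
continuity of $\psi_0'$, the second term is
$-\Pn[\psi_0'(U)\bW_{\ba_n}\bX^T](\ba_n-\ba_0)+o_p(\Delta_n)$. Here
$\Pn\|\bW_{\ba_n}-\bW_{\ba_0}\|=o_p(1)$ by Lemma~\ref{lem:geometry}, so the
matrix tends in probability to $\E[\psi_0'(U)\bW_{\ba_0}\bX^T]=\bA$.
Lemma~\ref{lem:isotron} gives
\begin{equation}
\label{eq:L1}
\Pn|\psi_0(V)-\hat\psi|=o_p(1),
\end{equation}
so the third term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:emp}(ii). This proves
\eqref{eq:linear}.

Now assume (C4) and write $h=h_{\ba_n}$. By Lemma~\ref{lem:geometry}(iii) and
\eqref{eq:iso},
\[
|\Pn[m_{\ba_n,j}(V)r]|\le-C\,\Pn[h(V)r],
\]
and $h(V)$ is admissible by Lemma~\ref{lem:geometry}(i). In view of
Lemma~\ref{lem:block}, it remains to show that $\Pn|h(V)-\Pi h(V)|=o_p(1)$.

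The inverse of $\psi_0$ is uniformly continuous on $\R$. So for every $\eta>0$
there is a $C_\eta$ with $|V-T|\le\eta+C_\eta|\psi_0(V)-\hat\psi|$, and
\eqref{eq:L1} gives $\Pn|V-T|=o_p(1)$. Let $h^K$ be $h$ truncated at $\pm K$ and
extended to $\R$ by these constants. Since
$h'=(2+e^h+e^{-h})/(b_{\ba_n}-a_{\ba_n})$, it has Lipschitz constant at most
$Ce^K$. As $h^K(T)$ is constant on blocks and $\Pi$ is a contraction,
\[
\Pn|h(V)-\Pi h(V)|\le2\,\Pn|h(V)-h^K(T)|\le\frac2K\,\Pn h(V)^2+Ce^K\,\Pn|V-T| .
\]
Let $n\to\infty$ and then $K\to\infty$.
\end{proof}

\begin{theorem}[Asymptotic normality of the SSE]
\label{th:normal}
Let $\hat\ba_n$ minimize $\|\phi_n(\ba)\|$ over $\cS$. Under (C1) to (C4), and
hence under conditions (A1) to (A8) of \cite{BG} with (A7) read as above,
\[
\hat\ba_n-\ba_0=\bA^-\bZ_n+o_p(n^{-1/2}),\qquad
\sqrt n(\hat\ba_n-\ba_0)\to_d N(\bm0,\bA^-\bm\Sigma\bA^-).
\]
\end{theorem}

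\begin{proof}
By the central limit theorem, $\sqrt n\bZ_n\to_dN(\bm0,\bm\Sigma)$. Since
$\bA^-\bZ_n\perp\ba_0$,
\[
\ba_n^*:=\frac{\ba_0+\bA^-\bZ_n}{\|\ba_0+\bA^-\bZ_n\|}=\ba_0+\bA^-\bZ_n+O_p(n^{-1}).
\]
Also $\ba_0^T\bW_{\ba_0}=0$, so $\bA\bA^-\bZ_n=\bZ_n$ by \eqref{eq:MP}.
Lemma~\ref{lem:linear} now gives $\phi_n(\ba_n^*)=o_p(n^{-1/2})$, and therefore
$\phi_n(\hat\ba_n)=o_p(n^{-1/2})$. By Theorem~\ref{th:consistency} the lemma
also applies to $\ba_n=\hat\ba_n$, and yields
$\bA(\hat\ba_n-\ba_0)=\bZ_n+o_p(\Delta_n)$. Multiply by $\bA^-$, and use
\eqref{eq:MP} and $\ba_0^T(\hat\ba_n-\ba_0)=-\frac12\|\hat\ba_n-\ba_0\|^2$, to
get
\[
\hat\ba_n-\ba_0=\bA^-\bZ_n+o_p\bigl(n^{-1/2}+\|\hat\ba_n-\ba_0\|\bigr).
\]
This shows first that $\hat\ba_n-\ba_0=O_p(n^{-1/2})$, and then that the
remainder is $o_p(n^{-1/2})$.
\end{proof}

\begin{remark}
The estimator was compared only with $\ba_0$ and $\ba_n^*$. Both theorems
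therefore also hold if the minimization is restricted to a fixed neighborhood of
$\ba_0$, or if $\|\phi_n\|$ is minimized only up to $o_p(n^{-1/2})$.
\end{remark}

\begin{example}
In the running example of \cite{BG}, $\bX$ is uniform on $[0,1]^2$,
$\ba_0=2^{-1/2}(1,1)^T$, $\psi_0(u)=u^3$ and the errors are standard normal.
Here $\psi_0'$ vanishes at an end of the range of $U$, and the partial
derivatives of $g$ are zero, which (A5) excludes. Conditions (C1) to (C4) hold,
so Theorem~\ref{th:normal} applies.
\end{example}

\section{A link function with a flat part}
\label{sec:flat}

We now show that (A7) cannot be given its weaker reading. Let $U$, $S$ and $\e$
be independent, where $U$ is uniform on $[0,1]$, $S$ has density $e^s/(e-1)$ on
$[0,1]$, and $\e=\pm1$ with equal probabilities. Take
\begin{equation}
\label{eq:flat}
\bX=(U,S-U)^T,\qquad\ba_0=(1,0)^T,\qquad\psi_0(u)=\max(u-\tfrac12,0)^2 .
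\end{equation}

\begin{proposition}
Model \eqref{eq:flat} satisfies (A1) to (A6) and (A8), and the covariance in
(A7) is nonzero with positive probability for all $\ba\ne\ba_0$ near $\ba_0$.
Yet $\sqrt n(\hat\ba_n-\ba_0)$ does not converge in distribution to
$N(\bm0,\bA^-\bm\Sigma\bA^-)$.
\end{proposition}

\begin{proof}
\emph{The conditions.} The density of $\bX$ is $e^{x_1+x_2}/(e-1)$ on a
parallelogram, so (A1), (A2) and (A4) to (A6) are clear. For $\ba\ne\ba_0$ near
$\ba_0$ we have $V=(\alpha_1-\alpha_2)U+\alpha_2S$. Given $V=v$, each of $U$ and
$S$ has a density proportional to an exponential function not depending on $v$,
on an interval whose two end points are monotone in $v$ in the same direction
(nondecreasing in the case of $U$). Hence (A3) holds and $\E(S|V=v)$ is monotone
in $v$. The covariance in (A7) equals $\mathrm{cov}\{U,\psi_0(U)|V\}$, which is
positive for $V$ near $3/4$. Finally $\bW_{\ba_0}=(0,S-\E S)^T$, so
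$\bA=\mathrm{diag}(0,c)$ with $c>0$, and $\bZ_n$ has the form $(0,z_n)^T$.

\emph{An extra term.} Let $\Gamma_\ba$ be the cumulative sum diagram, that is,
the piecewise linear function on $[0,1]$ with vertices
$(\Pn\{V\le t\},\Pn[Y1\{V\le t\}])$, $t\in\R$. The slopes of its greatest convex
minorant $\Gamma_\ba^*$ are the fitted values \cite[Theorem 1.2.1]{RWD}. Taking
the minorant is a contraction for the supremum norm, since it preserves order
and commutes with adding constants. Put
\[
D_n(\ba)=\int_0^1\{\Gamma_\ba(p)-\Gamma_\ba^*(p)\}\,dp\ge0,\qquad D_n=D_n(\ba_0).
\]
The function $\Gamma_{\ba_0}$ is a convex function plus $n^{-1}$ times an
interpolated simple random walk of $n$ steps, so $D_n=O_p(n^{-1/2})$. With
probability tending to one the convex function vanishes on $[0,1/3]$. Moreover
$D_n\ge\int_0^{1/3}\{\Gamma_{\ba_0}(p)-3p\,\Gamma_{\ba_0}(1/3)\}\,dp$, and by
Donsker's theorem $\sqrt n$ times this integral has a nondegenerate normal
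limit. So $\sqrt nD_n$ does not tend to zero in probability.

\emph{Expansion of the score.} We claim that, whenever
$\ba_n=\ba_0+O_p(n^{-1/2})$,
\begin{equation}
\label{eq:flat-expansion}
\phi_n(\ba_n)=\bigl(-D_n,\ z_n+D_n-c\,\alpha_{n2}\bigr)^T+o_p(n^{-1/2}).
\end{equation}
Let $f_n=m_{\ba_n,1}(V)+m_{\ba_n,2}(V)$, the conditional mean of $S$. Up to sign
it is admissible, and $\Pn|f_n-\Pi f_n|\le2\Pn|f_n-\E S|=o_p(1)$ by
Lemma~\ref{lem:geometry}. By \eqref{eq:linear} and Lemma~\ref{lem:block}, the
sum of the two coordinates of $\phi_n(\ba_n)$ is thus
$z_n-c\,\alpha_{n2}+o_p(n^{-1/2})$.

The first coordinate is $\Pn[Ur]$. Let $F_n(v)=\Pn\{V<v\}+\frac12\Pn\{V=v\}$.
Integration by parts gives
\[
\Pn[F_n(V)r]=\int_0^1p\,d(\Gamma_{\ba_n}-\Gamma_{\ba_n}^*)(p)=-D_n(\ba_n).
\]
Since $U$ is uniform and $|U-V|\le\eta_n:=R\|\ba_n-\ba_0\|$, we have
$U-F_n(V)=O_p(n^{-1/2})$ uniformly over the observations. So
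$\Pn[\{U-F_n(V)\}(r-\e)]=o_p(n^{-1/2})$ by Lemma~\ref{lem:isotron}. Also
$\Pn[(U-V)\e]=O_p(n^{-1})$, and $\Pn[\{V-F_n(V)\}\e]=o_p(n^{-1/2})$ by
Lemma~\ref{lem:emp}(ii). Hence $\Pn[Ur]=-D_n(\ba_n)+o_p(n^{-1/2})$.

For \eqref{eq:flat-expansion} it remains to show that
$\sup|\Gamma_{\ba_n}-\Gamma_{\ba_0}|=o_p(n^{-1/2})$. Both functions have bounded
slopes. Almost surely no three $\bX_i$ are collinear, so the vertices of
$\Gamma_{\ba_n}$ have abscissae at most $2/n$ apart, and it suffices to compare
there. For $H=\{V\le t\}$, choose $H_0=\{U\le s\}$ with $|s-t|\le\eta_n$ and
$\Pn H_0=\Pn H$. The difference at the corresponding vertex is
\[
\Pn[\e(1_H-1_{H_0})]+\Pn\bigl[\{\psi_0(U)-\psi_0(t)\}(1_H-1_{H_0})\bigr].
\]
Here $1_H-1_{H_0}$ vanishes outside $\{|U-t|\le\eta_n\}$, a set whose $P$- and
$\Pn$-measures are $O_p(n^{-1/2})$ uniformly in $t$. So, uniformly in $t$, the
first term is $o_p(n^{-1/2})$ by Lemma~\ref{lem:emp}(i), and the second is
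$O_p(n^{-1})$.

\emph{Conclusion.} Suppose that the normal limit holds. Then
\eqref{eq:flat-expansion} applies to $\hat\ba_n$. It also applies to the unit
vector near $\ba_0$ with second coordinate $(z_n+D_n)/c$, which exists with
probability tending to one. Comparing the two values of $\|\phi_n\|^2$ gives
\[
D_n^2+(z_n+D_n-c\,\hat\alpha_{n2})^2\le D_n^2+o_p(n^{-1}),
\]
so $c\,\hat\alpha_{n2}=z_n+D_n+o_p(n^{-1/2})$. Thus $\sqrt n(z_n+D_n)$ and
$\sqrt nz_n$ have the same limit law $N(0,\Sigma_{22})$. The nonnegative
variable $\arctan\{\sqrt n(z_n+D_n)\}-\arctan(\sqrt nz_n)$ then has expectation
tending to zero. By tightness $\sqrt nD_n\to_p0$, a contradiction.
\end{proof}

\section{Concluding remarks}

The limit distribution of the SSE follows from the two optimality relations
\eqref{eq:iso}, a bound for sums over slabs, and the convexity of the support.
Condition (A3), the positivity of the partial derivatives in (A5) and the
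exponential moments in (A6) turn out to be unnecessary, and (A2) and (A8) follow
from the other conditions. We made no attempt to lower the exponent $24$ in
(C3).

The main role of strict monotonicity is to make the blocks short. How fast they
shrink is irrelevant, which is why no lower bound on $\psi_0'$ is needed. On a
flat part they do not shrink, and Section~\ref{sec:flat} shows that this can
change the limit law. We have not considered the efficient score and spline
estimators of \cite{BG}, nor the rate of the ordinary profile least squares
estimator.

\end{document}
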